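\documentclass[11pt]{article}

\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\demb}{d_{\mathrm{embed}}}
\newcommand{\LF}{L_{\mathrm{FFN}}}
\newcommand{\wF}{w_{\mathrm{FFN}}}

\title{An Elementary Proof of Generalization for In-Context Polynomial Regression: Two Heads as Featurizer}
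\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Shen, Liao and Lai bound the generalization error of transformers that learn nearly polynomial functions in context. We give a short proof of their theorem that quotes no external result. Two attention heads per block build all the features, Pythagoras' theorem gives the risk of the resulting network, and a count of sign patterns controls the effect of training. The proof covers their network class under their assumptions, and makes explicit an amplitude factor that their statement absorbs into a constant. It also gives a stronger bound: for context length $n$ and $L$ training prompts, the statistical error with two heads is of order $\log(nL)/L$, in place of $\sqrt{n\log(nL)/L}$.
\end{abstract}

\section{Introduction}

A transformer \citep{Vaswani} performs \emph{in-context learning} (ICL) when it infers a function from examples in its prompt while its weights stay fixed \citep{Garg}. For linear functions, one layer of linear attention can do this \citep{Zhang}. For nonlinear functions, that layer must first be supplied with features.

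Hsu, Shen, Liao and Lai \citep{Hsu} showed that ReLU attention can compute polynomial features exactly. Their main result \citep[Theorem~1]{Hsu} bounds the risk of the empirical risk minimizer over the corresponding class of transformers. The proof fills in a Vandermonde matrix with one head per entry, using imported Interaction and Decrementing Lemmas. It then applies the matrix Bernstein inequality, imported perturbation bounds for transformer blocks, a covering number estimate, and Dudley's integral.

We prove the theorem without these tools. There are three steps.
\begin{enumerate}[topsep=2pt,itemsep=2pt]
\item The positional encoding can make the attention matrix diagonal. Two heads then double the number of available monomials in all tokens at once, with no feedforward correction.
\item The last layer computes an orthogonal series estimator. Its risk is a squared bias plus the variance of a sample mean, so no random matrix has to be estimated.
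\item Once the signs at its ReLUs are known, a transformer is a polynomial in its weights. Counting these signs reduces the statistical error to a maximum over a finite set.
\end{enumerate}
The statement in \citep{Hsu} needs one clarification. Its second constant is called absolute, but it must depend on the size of the outputs (Remark~\ref{rem:constant}). We display this dependence.

\subsection{Related Works}
The closest work is \citep{Hsu}, which contains the only earlier proof of the theorem that we know. We keep its doubling schedule for monomials and its final attention head. Suppressing attention scores with sinusoidal positions is the idea behind the Interaction Lemma of Havrilla and Liao \citep{Havrilla}. Fang et al.\ \citep{Fang} multiply inside all tokens simultaneously, using one-hot positions and a hard maximum, and Guo et al.\ \citep{Guo} copy between tokens with position-dependent ReLU heads. Lemma~\ref{lem:mult} adapts these ideas to the present encoding.

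The variance calculation for series estimators is classical \citep{Tsybakov}. In ICL, Kim, Nakamaki and Suzuki \citep{Kim} analyze clipped linear attention on features produced by a feedforward network. They and Ching et al.\ \citep{Ching} obtain rates of order $1/L$, up to logarithms, for other architectures by covering arguments.

Counting sign patterns layer by layer is due to Bartlett, Maiorov and Meir \citep{BMM}, following \citep{Warren,GJ}; see also \citep{BHLM}. It has been applied to transformers with hard attention \citep{Gurevych,Yang}, and the piecewise cubic form of ReLU attention is studied in \citep{LaiLim}. We need only a crude form of Warren's bound, which we prove by the critical point method of real algebraic geometry \citep{BPR}. The shifted symmetrization and the passage to level sets are standard devices; see \citep{ZH} and \citep{Baraud}, respectively. Our contribution is the combination of these ideas into a short, complete proof.

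\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\be_i$ for a standard basis vector, $h^r$ for the $r$-th coordinate of $\bh$, and $\sigma(z)=\max(z,0)$. Logarithms are natural unless a base is shown.

\section{Problem Setup}
The setting is that of \citep{Hsu}.

\subsection{In-Context Regression}
\paragraph{Data Generation}
Draw a function $f\colon X\to\R$ from $\D_F$, where $X\subset\R$. Independently, draw $x_1,\ldots,x_n,x$ i.i.d.\ from $\D_X$. The \emph{prompt} is $\bs=(x_1,y_1,\ldots,x_n,y_n,x)$ with $y_i=f(x_i)$, and its \emph{label} is $y=f(x)$.

\paragraph{Training and Risk}
The training set $\Gamma=\{(\bs^k,y^k)\}_{k=1}^L$ consists of $L$ independent copies of $(\bs,y)$. Put
\[
\RR(G)=\E|G(\bs)-y|^2,\qquad \RR^\Gamma(G)=\frac1L\sum_{k=1}^L|G(\bs^k)-y^k|^2 .
\]
We write $G^\Gamma_{\hat\theta}$ for any measurably chosen minimizer of $\RR^\Gamma$ over the class $\G$ defined next.

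\subsection{Transformer Architecture}
Fix a degree $d$, and let $\demb=d+7$ and $\ell=n+1$. A prompt is embedded as the $\demb\times\ell$ matrix whose columns, or \emph{tokens}, are
\[
\bh_i=(x_i,\underbrace{0,\ldots,0}_{d+1},y_i,0,\II_i,1)^T,\qquad \II_i=\Big(\cos\frac{i\pi}{2\ell},\ \sin\frac{i\pi}{2\ell}\Big),
\]
where $x_\ell\coloneqq x$ and $y_\ell\coloneqq0$.

\begin{defn}[Transformer Blocks]
Attention with $m$ heads and activation $\rho$ maps $H=[\bh_1,\ldots,\bh_\ell]$ to the matrix with columns
\[
[\mathrm{MHA}(H)]_j=\sum_{a=1}^m\sum_{i=1}^{\ell}\rho\big(\langle K_a\bh_i,Q_a\bh_j\rangle\big)\,V_a\bh_i ,
\qquad Q_a,K_a,V_a\in\R^{\demb\times\demb}.
\]
A feedforward network (FFN) acts on each column by at most $\LF$ affine layers of width at most $\wF$, with $\sigma$ between consecutive layers. A \emph{block} maps $H$ to $H'+\mathrm{FFN}(H')$, where $H'=H+\mathrm{MHA}(H)$.
\end{defn}

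\begin{defn}[Transformer Networks]
The network $G_\theta$ applies $L_G$ blocks with $m_G$ heads each to the embedded prompt and returns entry $(d+3,\ell)$. The last block has $\rho=\mathrm{Id}$ and the others have $\rho=\sigma$. The class $\G=\G(L_G,m_G,\demb,\ell,\LF,\wF,R_G,\kappa)$ contains those networks whose weights lie in $[-\kappa,\kappa]$ and whose outputs on prompts lie in $[-R_G,R_G]$.
\end{defn}

\section{In-Context Polynomial Regression}\label{sec:construction}

\subsection{Regression by Projection}
Let $X$ be bounded, and set
\[
\bv(x)=(1,x,\ldots,x^d)^T,\qquad R_\bv=\sup_{x\in X}\|\bv(x)\|\ge1,\qquad \Sigma=\E[\bv(x)\bv(x)^T].
\]
Suppose $\Sigma$ is invertible. The coordinates of $\bw=\Sigma^{-1/2}\bv$ are an orthonormal basis, in $L^2(\D_X)$, of the polynomials of degree at most $d$. Estimating the coefficients of $f$ in this basis by sample means gives
\begin{equation}\label{eq:S}
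\hat\bc=\frac1n\sum_{i=1}^ny_i\bw(x_i),\qquad S(\bs)=\hat\bc^T\bw(x)=\frac1n\sum_{i=1}^ny_i\,\bv(x_i)^T\Sigma^{-1}\bv(x).
\end{equation}

\subsection{Realizing the Estimator In-Context}
We build a network $G_{\tilde\theta}$ whose output is $S(\bs)$ clipped to a given interval $[-R_F,R_F]$.

\begin{lemma}[Multiplication Lemma]\label{lem:mult}
Fix a row index $r$, a number $M\ge1$, and a matrix $V\in[-1,1]^{\demb\times\demb}$. There is a ReLU attention layer with two heads and weights bounded by $3\ell^2M$ such that
\[
[\mathrm{MHA}(H)]_j=h_j^r\,V\bh_j\qquad(1\le j\le\ell)
\]
whenever every column $\bh_j$ of $H$ ends in $(\II_j,1)$ and has $|h_j^r|\le M$.
\end{lemma}

\begin{proof}
Let $\lambda=2\ell^2M$. Since every token contains the constant $1$, there are matrices with entries bounded by $\lambda+1$ such that
\[
K\bh_i=(1,\II_i,0,\ldots,0)^T,\qquad Q_\pm\bh_j=(\pm h_j^r-\lambda,\ \lambda\II_j,0,\ldots,0)^T .
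\]
The scores are $\langle K\bh_i,Q_\pm\bh_j\rangle=\pm h_j^r-\lambda(1-\langle\II_i,\II_j\rangle)$. For $i=j$ they equal $\pm h_j^r$. For $i\ne j$ they are at most $0$, because
\[
1-\langle\II_i,\II_j\rangle=2\sin^2\frac{(i-j)\pi}{4\ell}\ge\frac1{2\ell^2}.
\]
With value matrices $\pm V$, column $j$ of the output is $\big(\sigma(h_j^r)-\sigma(-h_j^r)\big)V\bh_j=h_j^rV\bh_j$.
\end{proof}

\paragraph{Feature Representation.}
We place $x_i^j$ in row $j+2$ of token $i$, using Lemma~\ref{lem:mult} with $M=R_\bv$ and zero FFNs. The first block takes $r=d+7$ and $V=\be_2\be_{d+7}^T+\be_3\be_1^T$, which writes $1$ and $x_i$. Then, for each $k=1,2,4,\ldots$ with $k<d$, one block takes
\[
r=k+2,\qquad V=\sum_{j=1}^{\min(k,d-k)}\be_{k+j+2}\,\be_{j+2}^T .
\]
The powers up to $k$ are already present, and this block adds $x_i^k\cdot x_i^j$ to the empty row $k+j+2$. After $1+\lceil\log_2d\rceil$ blocks, rows $2,\ldots,d+2$ hold $\bv(x_i)$ and the other rows are unchanged.

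\paragraph{Prediction.}
The last block uses one linear head with
\[
K\bh_i=\begin{bmatrix}\bv(x_i)\\0\end{bmatrix},\qquad
Q\bh_j=\begin{bmatrix}\Sigma^{-1}\bv(x_j)\\0\end{bmatrix},\qquad
V=\frac1n\be_{d+3}\be_{d+3}^T .
\]
Since $y_\ell=0$, entry $(d+3,\ell)$ becomes $z=S(\bs)$. A two-layer FFN adds $\sigma(-z-R_F)-\sigma(z-R_F)$ to this entry, which clips it to $[-R_F,R_F]$.

Spare heads, and spare blocks before the last, are given zero weights and have no effect. As $\ell\le2n$, every weight of $G_{\tilde\theta}$ is bounded by
\begin{equation}\label{eq:weights}
\max\big(12n^2R_\bv,\ \|\Sigma^{-1}\|,\ R_F\big).
\end{equation}

\section{Generalization Error for In-Context Polynomial Regression}\label{sec:gen}

\subsection{Generalization Error Analysis}
We use the two assumptions of \citep{Hsu}. We take $d\ge2$, as is implicit in the factors $\log d$ there.

\begin{assumption}[Polynomial Approximability]\label{ass:f}
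Each $f$ in the support of $\D_F$ has $\|f\|_{L^\infty(X)}\le R_F$, and $\|f-\mathbf a^T\bv\|_{L^\infty(X)}\le\delta$ for some $\mathbf a\in\R^{d+1}$ with $\|\mathbf a\|\le\alpha$.
\end{assumption}

\begin{assumption}[Conditioning]\label{ass:x}
$X\subseteq[-R,R]$, and $\Sigma$ is invertible with $\|\Sigma^{-1}\|\le\tau$.
\end{assumption}

Put $U=\max(R_\bv,R_F)$ and $b=R_F+R_G$, so that every squared loss lies in $[0,b^2]$. Below, $C$ depends only on the constants implied by the $O(\cdot)$ in the hyperparameters, and may change from line to line.

\begin{thm}[Generalization Error]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:x}, let $\G$ be any class with
\begin{equation}\label{eq:hyper}
\begin{gathered}
\lceil\log_2d\rceil+2\le L_G=O(\log d),\qquad m_G\ge2,\qquad 2\le\LF=O(1),\\
\demb=\wF=d+7,\qquad \ell=n+1,\qquad R_G\ge R_F,\qquad \kappa\ge12n^2U+\tau .
\end{gathered}
\end{equation}
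Then, for all $n,L\ge1$,
\begin{equation}\label{eq:fast}
\E_\Gamma[\RR(G^\Gamma_{\hat\theta})]\le2\delta^2+\frac{2(d+1)(\alpha R_\bv+\delta)^2}{n}+Cb^2\,\frac{m_Gd^2(\log d)^2\log(m_GndL)}{L}.
\end{equation}
In particular, if $m_G=O(dn)$, then with $C_1=2$ and $C_2=Cb^2$,
\begin{equation}\label{eq:source}
\begin{aligned}
\E_\Gamma[\RR(G^\Gamma_{\hat\theta})]\le{}&C_1\bigg(\frac{\alpha^2\tau^2R_\bv^6\log d}{n}+\delta^2R_\bv^4\tau^2+\delta^2\bigg)\\
&+C_2\sqrt{\frac{nd^3(\log d)^3\log((d^4R_\bv^2n^2U^2+\tau)L)}{L}} .
\end{aligned}
\end{equation}
\end{thm}

\begin{rem}\label{rem:constant}
Inequality \eqref{eq:source} is Theorem~1 of \citep{Hsu}. The class used there, with order $dn$ heads and $\kappa$ of order $d^4R_\bv^2n^2U^2+\tau$, is covered by \eqref{eq:hyper}, since $d^4\ge16$ and $R_\bv,U\ge1$. That statement leaves $R_G$ unspecified and calls $C_2$ absolute. It has to be read with the amplitudes $R_F$ and $R_G$ treated as constants, and in that reading our $C_2$ is absolute too. If $R_F$ may grow, then \eqref{eq:source} with absolute constants is false for every choice of $R_G$; Appendix~\ref{app:examples} gives an example.
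\end{rem}

\begin{rem}
With $m_G=2$ and the other problem parameters fixed, the right side of \eqref{eq:fast} is
\[
2\delta^2+O\Big(\frac1n+\frac{\log(nL)}{L}\Big).
\]
This agrees with two experimental findings of \citep{Hsu} that lie beyond the bound proved there: a fixed number of heads is enough, and the error decays roughly like $1/L$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}
The network $G_{\tilde\theta}$ of Section~\ref{sec:construction} lies in $\G$, by \eqref{eq:weights} and \eqref{eq:hyper}. Hence $\RR^\Gamma(G^\Gamma_{\hat\theta})\le\RR^\Gamma(G_{\tilde\theta})$. Adding and subtracting $2\RR^\Gamma(G^\Gamma_{\hat\theta})$ and taking expectations gives
\[
\E_\Gamma[\RR(G^\Gamma_{\hat\theta})]\le2\underbrace{\RR(G_{\tilde\theta})}_{\text{I: Approximation Error}}+\underbrace{\E_\Gamma\sup_{G\in\G}\big[\RR(G)-2\RR^\Gamma(G)\big]}_{\text{II: Statistical Error}} .
\]
Lemmas~\ref{lem:approx} and~\ref{lem:stat} below bound I and II, and together give \eqref{eq:fast}.

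To deduce \eqref{eq:source}, note that $3\le d+1=\E[\bv(x)^T\Sigma^{-1}\bv(x)]\le\tau R_\bv^2$. Thus $d+1\le\tau^2R_\bv^4/3$, and the second term of \eqref{eq:fast} is at most $\frac43\tau^2R_\bv^4(\alpha^2R_\bv^2+\delta^2)/n$. Since $\frac43<2\log2$, we may take $C_1=2$. Write the last term of \eqref{eq:fast} as $b^2u$. The risk never exceeds $b^2$, so $u$ may be replaced by $\min(1,u)\le\sqrt u$. Substituting $m_G=O(dn)$ and using $R_\bv,U\ge1$ gives the last term of \eqref{eq:source}. \qed

\paragraph{Approximation Theory}

\begin{lemma}[Approximation Error]\label{lem:approx}
$\RR(G_{\tilde\theta})\le\delta^2+(d+1)(\alpha R_\bv+\delta)^2/n$.
\end{lemma}

\begin{proof}
Condition on $f$. Since $|f|\le R_F$, clipping does not increase the error, so it suffices to treat $S$. Let $\bc=\E[f(x)\bw(x)]$, so that $\bc^T\bw$ is the orthogonal projection of $f$ onto the polynomials of degree at most $d$. The query is independent of $\hat\bc$, so \eqref{eq:S} and Pythagoras' theorem give
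\[
\E|S(\bs)-f(x)|^2=\|f-\bc^T\bw\|_{L^2(\D_X)}^2+\E\|\hat\bc-\bc\|^2 .
\]
The first term is at most $\delta^2$ by Assumption~\ref{ass:f}. The vector $\hat\bc$ is an average of $n$ i.i.d.\ vectors with mean $\bc$, so the second term is at most $\frac1n\E[f(x)^2\|\bw(x)\|^2]$. Finally, $|f|\le\alpha R_\bv+\delta$ and $\E\|\bw(x)\|^2=d+1$.
\end{proof}

\paragraph{Statistical Theory}
The next lemma does not use the weight bound $\kappa$. Its proof is in Appendix~\ref{app:stat}.

\begin{lemma}[Statistical Error]\label{lem:stat}
For $\G$ as in \eqref{eq:hyper},
\[
\E_\Gamma\sup_{G\in\G}\big[\RR(G)-2\RR^\Gamma(G)\big]\le Cb^2\,\frac{m_Gd^2(\log d)^2\log(m_GndL)}{L}.
\]
\end{lemma}

\section{Conclusion}
The generalization bound for in-context polynomial regression follows from a diagonal attention matrix, an orthogonal projection, and a count of signs. The argument also shows that the number of heads need not grow with the context, and that the statistical error is of order $1/L$ up to logarithms. Like the original theorem, it concerns empirical risk minimizers and does not address how to find them.

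\appendix

\section{A Relevant Lemma}
The following is a weak form of Warren's bound \citep{Warren}.

\begin{lemma}[Sign Patterns]\label{lem:signs}
Let $P_1,\ldots,P_N$ be real polynomials on $\R^p$ of degree at most $\Delta$. As $\theta$ ranges over $\R^p$, the pattern $(\mathbf 1\{P_i(\theta)>0\})_{i\le N}$ takes at most $(2N\Delta+1)^p$ values.
\end{lemma}

\begin{proof}
Choose one witness point for each pattern. Subtract from every $P_i$ a positive constant so small that the witnesses keep their patterns. Now no $P_i$ vanishes at a witness. Put $q=2N\Delta+1$ and
\[
F(\theta)=\prod_{i=1}^NP_i(\theta)^2-\varepsilon\sum_{j=1}^p\theta_j^{q+1},
\]
with $\varepsilon>0$ so small that $F>0$ at every witness. Since $q+1$ is even and exceeds the degree of the product, $F\to-\infty$ at infinity. So for each witness $\omega$, the function $F$ attains a positive maximum on the closed set $\{\theta: P_i(\theta)P_i(\omega)\ge0\text{ for all }i\}$. No $P_i$ vanishes where $F>0$. The maximizer is therefore an interior point, hence a critical point of $F$, and it has the pattern of $\omega$.

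It remains to show that the set $Z$ of critical points has at most $q^p$ elements. On $Z$, the equation $\partial_jF=0$ expresses $\theta_j^q$ as a polynomial of degree less than $q$. By induction on total degree, every polynomial agrees on $Z$ with a linear combination of the $q^p$ monomials whose exponents are all less than $q$. Polynomials interpolate arbitrary values on any finite set, so $|Z|\le q^p$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:gen}}

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

\paragraph{Counting.}
Fix $2L$ labelled prompts $(\bs^k,y^k)$ and a level $t$. We claim that, as $G$ ranges over $\G$, the vector $(\mathbf 1\{|G(\bs^k)-y^k|^2>t\})_{k\le2L}$ takes at most $e^\Lambda$ values, where
\[
\Lambda=Cm_Gd^2(\log d)^2\log(m_GndL).
\]
Using $z=\sigma(z)-\sigma(-z)$ and padding with zeros, write every FFN with exactly $\LF$ layers and hidden width $2\demb$. All networks in $\G$ then share one architecture, with $p=O(L_Gm_Gd^2)$ weights $\theta$.

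Reveal which ReLU inputs are positive, one layer at a time and on all $2L$ prompts at once. In a final round, reveal which of the numbers $|G_\theta(\bs^k)-y^k|^2-t$ are positive. There are $O(L_G)$ rounds, each testing at most $N=O(L(m_G\ell^2+d\ell))$ quantities.

Given the answers in earlier rounds, each earlier ReLU acts as a known one of the maps $z\mapsto z$ and $z\mapsto0$. The quantities tested next are then fixed polynomials in $\theta$. The embedded prompt has degree $0$, and a block raises degree $a$ to at most $3a+3+\LF$. So all the tested polynomials have degree at most $\Delta=O(3^{L_G})=d^{O(1)}$.

By Lemma~\ref{lem:signs}, each history has at most $(2N\Delta+1)^p$ continuations in the next round. The logarithm of the number of complete histories is therefore $O(L_G\,p\log(2N\Delta+1))$, which proves the claim.

\paragraph{Symmetrization.}
Both risks are continuous in the weights on $\G$, by dominated convergence. We may thus restrict to a countable dense set of weights, which makes all suprema measurable. Let $\Gamma'$ be an independent copy of $\Gamma$. Let $a_k=a_k(G,t)$ and $a_k'=a_k'(G,t)$ be the indicators that the squared loss of $G$ exceeds $t$ on the $k$-th element of $\Gamma$ and of $\Gamma'$, respectively. We have $\RR=\E_{\Gamma'}\RR^{\Gamma'}$, and each loss is the integral of its indicator over $t\in[0,b^2]$. Hence
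\begin{equation}\label{eq:levels}
\E\sup_{G}\big[\RR(G)-2\RR^\Gamma(G)\big]\le\frac1L\int_0^{b^2}\E\sup_{G}\sum_{k=1}^L(a_k'-2a_k)\,dt .
\end{equation}

Fix $t$. Independently for each $k$, exchange the $k$-th elements of $\Gamma$ and $\Gamma'$ with probability $\frac12$. This preserves their joint law. Condition on the samples before the exchanges, and let $\xi_k(G)$ be the $k$-th summand after them. For fixed $G$ these variables are independent. If $a_k=a_k'$, then $\xi_k\le0$. Otherwise $\xi_k$ equals $1$ or $-2$ with equal probability. Since $e^{1/3}+e^{-2/3}<2$, in both cases $\E e^{\xi_k/3}\le1$.

The variables $\xi_k(G)$ depend on $G$ only through $(a_k,a_k')_{k\le L}$, which takes at most $e^\Lambda$ values. Choose one $G$ for each value. By Jensen's inequality, with the sum running over these representatives,
\[
\E\sup_G\sum_k\xi_k(G)\le3\log\sum_G\prod_k\E e^{\xi_k(G)/3}\le3\Lambda .
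\]
The right side of \eqref{eq:levels} is therefore at most $3b^2\Lambda/L$. \qed

\subsection{Two Examples}\label{app:examples}
Neither example is used in the proof of Theorem~\ref{thm:main}.

\paragraph{The amplitude cannot be omitted.}
Let $d=2$ and $L=1$, let $\D_X$ be uniform on $[-1,1]$, and let $f$ be the constant $n$ or $-n$ with equal probability. The assumptions hold with $\delta=0$, $\alpha=R_F=n$, and fixed $\tau$ and $R_\bv$. For any $R_G$, the network with constant output $\operatorname{sign}(y^1)\min(n,R_G)$ minimizes the empirical risk. Its risk is at least $n^2/2$. With absolute $C_1$ and $C_2$, the right side of \eqref{eq:source} would be $O(n)$.

\paragraph{Why we count signs instead of gridding the weights.}
A head with $K=Q=\be_1\be_{d+7}^T$ and $V=\kappa\be_{d+7}\be_{d+7}^T$ changes the common value $z$ of the bottom row to $z+\ell\kappa z^3$. After $L_G-1$ such blocks, $z\ge\kappa^{3^{L_G-2}}$. For $R_F>0$, the last FFN can output $\sigma(\eta z)-\sigma(\eta z-R_F)$. This respects the output bound and has slope $z$ in the weight $\eta$ for small $\eta>0$. So at large depth the Lipschitz constant in the weights exceeds the estimate of size $\kappa^{O(L_G^2)}$ used in the proof of \citep[Lemma~5]{Hsu}. The count in Appendix~\ref{app:stat} depends only on the logarithm of the degree, and so it recovers the stated power of $d$.

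\end{document}
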